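# On the stability and consistency of the untamed stochastic gradient Langevin algorithm for deep networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that stochastic gradient Langevin dynamics with ordinary weight decay converges to a limiting law for every bounded loss that is definable in an o-minimal structure. This holds for every stationary data stream and every step size at which weight decay alone is stable. The gradient need not be dissipative, continuous or of controlled growth. Transformers with a final normalization and cross-entropy loss are covered for small step sizes. For finite data sets and locally Lipschitz losses with polynomially growing gradients, we also show that the iterates approximate the Gibbs measure in total variation, uniformly in time.

## 1. Stochastic gradient Langevin dynamics

Bayesian learning of the weights $\theta\in\mathbb R^d$ of a neural network calls for samples from the probability $\pi$ with density proportional to $e^{-U}$, where
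$$U(\theta)=\frac\kappa2|\theta|^2+\mathbb E[\ell(\theta,Y_0)].$$
Here $\ell$ is the loss, $Y_0$ is a data point or minibatch, and $\kappa>0$ is the weight decay. This probability is invariant for the Langevin equation
$$dL_s=-\nabla U(L_s)\,ds+\sqrt2\,dW_s.\tag{1}$$
Stochastic gradient Langevin dynamics (SGLD, [19]) discretizes (1) and estimates $\nabla U$ from the current data point.

We write $\mathscr L(X)$ for the law of $X$ and set $\|\mu-\mu'\|_{TV}=\sup_S|\mu(S)-\mu'(S)|$. The closed Euclidean ball with centre $z$ and radius $r$ is $B_r(z)$, and $B_r=B_r(0)$. The positive constants $c,C$ may change from line to line.

Let $(Y_t)_{t\in\mathbb Z}$ be a strictly stationary process in $\mathbb R^m$. For a step size $\lambda>0$ and a deterministic $\theta_0$, consider
$$\theta_{t+1}=\theta_t-\lambda H(\theta_t,Y_t)+\sqrt{2\lambda}\,\xi_{t+1},\qquad H(\theta,y)=\kappa\theta+\nabla\ell(\theta,y).\tag{2}$$
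The gradient is taken in $\theta$ and is set to $0$ where it does not exist. The vectors $\xi_t$ are i.i.d. and independent of $Y$. Their coordinates are independent and centred, have finite variance, and have bounded densities that are bounded away from zero on compact sets.

Rásonyi and Tikosi [15] proved that $\mathscr L(\theta_t)$ converges in total variation when $H$ is dissipative and grows at most linearly. They noted that multilayer networks violate these hypotheses. For such networks they followed [11] and changed both the target, by a higher order penalty, and the algorithm, by taming the gradient.

We show that neither change is needed for a large class of networks, because the injected noise already controls the gradient. The loss of a network can change direction only a bounded number of times along a line. If the loss is bounded, its derivative therefore has a bounded integral along that line, however steep it may be. The noise in (2) turns this integral bound into a bound on the expected size of the next step.

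## 2. Main results

Fix an o-minimal structure on the real field. A set or function is *definable* if it, or its graph, belongs to this structure. A *definable family* consists of the sections of a single definable set or function. We use the following facts from [6, Chapters 1, 3 and 7].

* Definable sets are Borel. Definability is preserved by composition, suprema over definable sets and differentiation. Definable functions are differentiable almost everywhere.
* For a definable family of subsets of $\mathbb R$ there is an $N$ such that each member has at most $N$ connected components.
* For a definable family of functions $\mathbb R\to\mathbb R$ there is an $N$ such that each member is $C^1$ and monotone on the intervals left after removing at most $N$ points.

One such structure contains all semialgebraic functions, the exponential and the Gaussian distribution function [20, 17]. Hence every finite network built from affine maps, products, ReLU, GELU, sigmoids, softmax, normalization layers and top-$k$ routing is definable.

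Write $\theta=(w,v)\in\mathbb R^{d_1}\times\mathbb R^{d_2}$. We call $w$ the *head* and $v$ the *body*, and denote the corresponding parts of a vector $x$ by $x^w,x^v$. The basic case is $d_1=0$, where there is no head. Let $K:\mathbb R^m\to[1,\infty)$ be measurable.

**Assumption 1.** The function $\ell$ is definable and $0\le\ell(\theta,y)\le K(y)(1+|w|^2)$.

**Assumption 2.** If $d_1>0$, there are $\Delta,K_1>0$ such that, for all $\theta,y$,
$$\langle H^w(\theta,y),w\rangle\ge\Delta|w|^2-K(y)^2,\qquad |H^w(\theta,y)|\le K_1|w|+K(y).$$

**Assumption 3.** $\mathbb E[\log K(Y_0)]<\infty$.

No condition is placed on the gradient with respect to the body. Put $\lambda_*=\min\{2/\kappa,\,2\Delta/K_1^2\}$, omitting the second term when $d_1=0$.

**Theorem 2.1.** *Let Assumptions 1–3 hold and let $0<\lambda<\lambda_*$. Then $\mathscr L(\theta_t)$ converges in total variation to a probability $\mu_\lambda$ that does not depend on $\theta_0$. If $K$ is constant, then*
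$$\|\mathscr L(\theta_t)-\mu_\lambda\|_{TV}\le C\varrho^t\big(1+|\theta_0|^2+\mathbb E|H(\theta_0,Y_0)|\big),\qquad t\ge1,$$
*where $C$ and $\varrho<1$ depend neither on $\theta_0$ nor on the law of $Y$.*

The second theorem shows that the algorithm samples from the intended law.

**Assumption 4.** The $\xi_t$ are standard Gaussian and $Y_0$ takes values in a finite set $\mathscr Y$. For $y\in\mathscr Y$, the function $\ell(\cdot,y)$ is locally Lipschitz and its gradient grows at most polynomially. For some $a>0$ and all large $n$,
$$\mathbb P\Big(\max_{y\in\mathscr Y}\Big|\frac1n\sum_{t=1}^n\mathbf 1_{\{Y_t=y\}}-\mathbb P(Y_0=y)\Big|>n^{-a}\Big)\le e^{-n^a}.$$

The last condition holds for functions of stationary irreducible finite Markov chains. This includes i.i.d. minibatches, as well as cyclic passes and random reshuffling started at a uniform phase.

**Theorem 2.2.** *Let Assumptions 1, 2 and 4 hold. For every $\varepsilon>0$ there is $c>0$ such that, for every $\theta_0$ and all sufficiently small $\lambda$,*
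$$\sup_{t\ge\lambda^{-1-\varepsilon}}\|\mathscr L(\theta_t)-\pi\|_{TV}\le\lambda^c.$$
*In particular, $\|\mu_\lambda-\pi\|_{TV}\le\lambda^c$.*

The proof of Theorem 2.1 uses neither that $H^w$ is a gradient nor that the noise densities in the head are bounded. The case $d_2=0$ thus recovers the theorem of [15], with its moment assumptions reduced to a logarithmic one.

The geometric rate of [12] requires bounded data, dissipativity and linear growth. The sampling bounds of [14, 3] require dissipativity and Lipschitz gradients. Work on superlinear gradients, such as [11, 13, 22], modifies the update. The closest result we know for the unmodified update on networks is [10]. It treats full gradients and depth two, with a fixed outer layer and weight decay above a threshold. Our theorems allow any depth and any $\kappa>0$. In return our constants are not explicit, and the exponent $c$ is not claimed to be optimal.

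Definability is used in [5, 1] to identify the limit points of stochastic gradient methods whose iterates are assumed bounded. Here it is the source of the stability itself. Uniform bounds on variations are a classical theme of tame geometry [21], and smoothing by the injected noise appears in [2]. The comparison with (1) through Girsanov's theorem goes back to [4, 14], and averaging dependent data over time blocks is used in [3].

## 3. Markov chains in random environment

We need a variant of the convergence theorems in [8, 18]. Since our minorizing measure depends on the environment, we include the proof.

Let $Q(x,y,\cdot)$, $x\in\mathbb R^d$, $y\in\mathbb R^m$, be a measurable family of probabilities on $\mathbb R^d$, and write $Q(y)$ for the kernel at $y$. Let $X_0=\phi(Y_0)$ with $\phi$ measurable. Given $Y$ and $X_0,\dots,X_t$, let $X_{t+1}$ have law $Q(X_t,Y_{t+1},\cdot)$.

**Theorem 3.1.** *Suppose there are measurable $V\ge0$ and $G\ge1$, and $\gamma\in(0,1)$, such that*
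$$Q(y)V\le\gamma V+G(y),\qquad\mathbb E[\log G(Y_0)]<\infty.$$
*Suppose also that for every $r$ there are $\beta(r)>0$ and probabilities $\nu_{r,y}$ with $Q(x,y,\cdot)\ge\beta(r)\nu_{r,y}$ whenever $V(x)\le r$. Then $\mathscr L(X_t)$ converges in total variation to a limit that does not depend on $\phi$. If $G$ is constant, the distance to the limit is at most $C\varrho^t(1+\mathbb EV(X_0))$, where $C$ and $\varrho<1$ depend only on $\gamma$, $G$ and $\beta(\cdot)$.*

*Proof.* Put $\mu_{s,t}=\delta_{\phi(Y_s)}Q(Y_{s+1})\cdots Q(Y_t)$, and define $\mu'_{s,t}$ likewise from another function $\phi'$. By stationarity, $\mathscr L(X_t)=\mathbb E\mu_{-t,0}$. The stationary sequence $Z_t=\sum_{j\ge0}\gamma^jG(Y_{t-j})$ is finite by the Borel–Cantelli lemma, and
$$\mu_{s,t}(V)\le V(\phi(Y_s))+Z_t.$$

Fix $\varepsilon>0$. Choose $M$ so that each of $V(\phi(Y_0))$, $V(\phi'(Y_0))$ and $Z_0$ exceeds $M$ with probability at most $\varepsilon$. Let $s,s'\le-n$. With probability at least $1-4\varepsilon$, both $V(\phi(Y_s))$ and $V(\phi'(Y_{s'}))$ are at most $M$, and $Z_t\le M$ for at least half of the times $t\in[-n,-1]$. We work on this event.

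The distance $D_t=\|\mu_{s,t}-\mu'_{s',t}\|_{TV}$ is nonincreasing in $t$. Suppose that $Z_t\le M$ and $D_t\ge\varepsilon$. The measures $(\mu_{s,t}-\mu'_{s',t})^\pm$ have mass $D_t$ and $V$-integral at most $2M$. Each therefore gives mass at least $\varepsilon/2$ to $\{V\le4M/\varepsilon\}$, and the minorization yields
$$D_{t+1}\le D_t-\beta(4M/\varepsilon)\,\varepsilon/2.$$
Hence $D_0<\varepsilon$ once $n$ exceeds a deterministic bound. For such $n$ we get $\|\mathbb E\mu_{s,0}-\mathbb E\mu'_{s',0}\|_{TV}\le5\varepsilon$. This proves convergence and independence of $\phi$.

If $G$ is constant, we use [9, Theorem 1.3]. It states that a kernel satisfying the drift inequality, and the minorization for some $r>2G/(1-\gamma)$, contracts the distance $\int(1+bV)\,d|\mu-\mu'|$ by a factor $\varrho<1$. The constants $b>0$ and $\varrho$ depend only on $\gamma,G,r,\beta(r)$, so they are the same for all $Q(y)$. Thus, for $s\le-t$,
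$$\|\mu_{s,0}-\mu_{-t,0}\|_{TV}\le C\varrho^t\big(1+\mu_{s,-t}(V)+V(\phi(Y_{-t}))\big).$$
Take expectations and let $s\to-\infty$. $\square$

## 4. Proofs

Set $\alpha=1-\lambda\kappa$, $\sigma=\sqrt{2\lambda}$ and $F(\theta,y)=\theta-\lambda H(\theta,y)$. We observe the algorithm just before the noise is added:
$$X_t=F(\theta_t,Y_t),\qquad\theta_{t+1}=X_t+\sigma\xi_{t+1}.$$
Then $X$ is a chain of the kind considered in Section 3, with $Q(x,y,\cdot)=\mathscr L(F(x+\sigma\xi_1,y))$.

### 4.1. Stability

**Lemma 4.1.** *Let $g$ belong to a definable family of functions on $\mathbb R^d$. The following hold with $C$ depending only on the family.*

*(a) If $0\le g\le M$ on an interval $I$ of a line parallel to the $i$th axis, then $\int_I|\partial_ig|\le CM$.*

*(b) Suppose $0\le g\le1$ and put $g^\rho(x)=\sup_{|x'-x|_\infty\le\rho}g(x')$. If $\zeta$ has independent coordinates with densities bounded by $1/r$, then $\mathbb E[g^\rho(\zeta)-g(\zeta)]\le C\rho/r$.*

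*Proof.* The restrictions of the functions $g$ to lines form a definable family. Each has at most $N+1$ monotone $C^1$ pieces, which gives (a).

For (b), let $g_0=g$ and let $g_i(x)$ be the supremum of $g_{i-1}$ over the segment of half-length $\rho$ centred at $x$ and parallel to the $i$th axis. Then $g_d=g^\rho$, and each $g_i$ belongs to a definable family with $\rho$ as an extra parameter.

Let $\varphi$ be the restriction of $g_{i-1}$ to a line in direction $i$. Outside the $\rho$-neighbourhood of its at most $N$ break points,
$$\sup_{|u|\le\rho}\varphi(x+u)-\varphi(x)\le\int_{x-\rho}^{x+\rho}|\varphi'|.$$
Inside that neighbourhood the left side is at most $1$. So $g_i-g_{i-1}$ has integral at most $(4N+2)\rho$ on the line. Condition on the other coordinates of $\zeta$ and sum over $i$. $\square$

**Lemma 4.2.** *Let Assumptions 1 and 2 hold and fix $\lambda_0<\lambda_*$. There are $c,C$ such that, for all $\lambda\le\lambda_0$ and all $x,y$, the vector $X'=F(x+\sigma\xi_1,y)$ satisfies*
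$$\mathbb E|X'^w|^2\le(1-c\lambda)|x^w|^2+C\lambda K(y)^2,\tag{3}$$
$$\mathbb E|X'^v|\le|\alpha|\,|x^v|+C\sqrt\lambda\,K(y)(1+|x^w|^2).\tag{4}$$

*Proof.* By Assumption 2, for every $\epsilon>0$,
$$|w-\lambda H^w|^2\le\big(1-2\lambda\Delta+(1+\epsilon)\lambda^2K_1^2\big)|w|^2+\big(2\lambda+(1+\epsilon^{-1})\lambda^2\big)K(y)^2.$$
Choose $\epsilon$ with $(1+\epsilon)\lambda_0K_1^2<2\Delta$. Since $\mathbb E|x^w+\sigma\xi_1^w|^2\le|x^w|^2+C\lambda$, we obtain (3).

Now let $i$ be a coordinate of the body, and condition on all other coordinates of $x+\sigma\xi_1$. The $i$th coordinate has density at most $C/\sigma$. Lemma 4.1(a) and Assumption 1 give
$$\mathbb E|\partial_i\ell(x+\sigma\xi_1,y)|\le C\sigma^{-1}K(y)\,\mathbb E\big[1+|x^w+\sigma\xi^w_1|^2\big].$$
As $X'^v=\alpha(x^v+\sigma\xi_1^v)-\lambda\nabla_v\ell(x+\sigma\xi_1,y)$, (4) follows. $\square$

*Proof of Theorem 2.1.* Fix $\lambda$ and take $V(x)=|x^w|^2+|x^v|^{1/2}$. By (4) and the inequalities of Jensen and Young,
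$$\mathbb E|X'^v|^{1/2}\le|\alpha|^{1/2}|x^v|^{1/2}+\frac{c\lambda}2|x^w|^2+C_\lambda K(y).$$
Adding (3) and using $|\alpha|<1$, we get $Q(y)V\le\gamma V+C_\lambda K(y)^2$ for some $\gamma<1$.

The set $\{V\le r\}$ is bounded. For $x$ in this set, $\mathscr L(x+\sigma\xi_1)$ dominates a fixed multiple $\beta(r)$ of the uniform law on $B_1$. Applying $F(\cdot,y)$ gives the minorization, with a constant that does not depend on $y$.

Theorem 3.1 now applies to $X$. The conclusions pass to $\theta_{t+1}=X_t+\sigma\xi_{t+1}$, because convolution contracts total variation. Finally, for constant $K$ we have $\mathbb EV(X_0)\le C(1+|\theta_0|^2+\mathbb E|H(\theta_0,Y_0)|)$. $\square$

### 4.2. Returning from far away

For the rest of Section 4 the hypotheses of Theorem 2.2 are in force and $\lambda$ is small. Since $\mathscr Y$ is finite, we may take $K$ constant. We may also take $a\le1/20$. Until Section 4.4 we condition on the data, so that $(y_t)$ is a fixed sequence in $\mathscr Y$.

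The bounds (3) and (4) confine the chain only to distances of order $\lambda^{-1/2}$, where its steps need not resemble those of (1). We shall show that it returns from there with a probability that is not too small. We then show that leaving the region where it does resemble (1) is much less likely.

Put $\Gamma(\theta)=\max_{y\in\mathscr Y}|\nabla\ell(\theta,y)|$. This function is definable.

**Lemma 4.3.** *There are $C_0$, $c_0\in(0,1/2]$ and a finite set $O\subset B_{1/2}$ with the following property. Whenever $M>0$ and $\ell\le M$ on $B_r(z)\times\mathscr Y$, there is $o\in O$ such that $\Gamma\le C_0M/r$ on $B_{c_0r}(z+ro)$.*

*Proof.* Let $\zeta$ be uniform on the cube of side $r/\sqrt d$ centred at $z$. By Lemma 4.1(a), $\mathbb E\Gamma(\zeta)\le CM/r$. For large $C_0$, the function $g=\mathbf 1_{\{\Gamma>C_0M/r\}}$ therefore has $\mathbb Eg(\zeta)\le1/4$. By Lemma 4.1(b), $\mathbb Eg^{2c_0r}(\zeta)<1$ for small $c_0$. So $g$ vanishes on a ball of radius $2c_0r$ with centre in $B_{r/2}(z)$. Take for $O$ a $c_0$-net of $B_{1/2}$. $\square$

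**Lemma 4.4.** *Fix $\eta\in(0,1/4)$ and let $\mathcal G=\{x:|x^w|\le\lambda^{-\eta},\ |x^v|\le\lambda^{-1}\}$. For small $\lambda$ there is $n_*\le C_\eta\lambda^{-1}\log(1/\lambda)$ such that, for all data sequences, all $t$ and all $x\in\mathcal G$,*
$$\mathbb P\big(|X_{t+n_*}|\le2\mid X_t=x\big)\ge\exp(-\lambda^{-6\eta}).$$

*Proof.* Let $A\ge8$ be an integer, to be chosen later. Put $n_j=A^{2j}$ and $r_j=\sqrt{\lambda n_j}$, and let $J$ be the largest index with $\kappa r_J^2\le1$. Set
$$w_*=\lambda^{-\eta}+3\kappa^{-1/2},\qquad M=K(1+w_*^2),\qquad\bar r=(C_0+6)M\sqrt\lambda.$$
Thus $\ell\le M$ on $\{|w|\le w_*\}$.

Say that the passage from $z$ to $z'$ in $n$ steps *costs at most* $\Phi$ if
$$\mathbb P\big(X_{t+n}\in B_{\bar r}(z')\mid X_t=x\big)\ge e^{-\Phi}$$
for all $x\in B_{\bar r}(z)$, all $t$ and all data sequences. Costs add under concatenation.

*Step 1: following a corridor.* Let $n=n_j$ and $r=r_j$ with $j\le J$. Suppose that $z_0,\dots,z_n$ satisfy
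$$|z_{i+1}-\alpha z_i|\le5\lambda/r,\qquad\Gamma\le C_0M/r\ \text{ on }B_{c_0r}(z_i),\qquad0\le i<n.\tag{5}$$
We claim that the passage from $z_0$ to $z_n$ costs at most $\Psi=C(M^2+\log(1/\lambda))$, even if the starting point is only known to lie in $B_{2\bar r}(z_0)$.

Put $e_i=\theta_{t+i+1}-z_i$ for $0\le i<n$. The Gaussian step gives $|e_0|\le c_0\sqrt\lambda/2$ with probability at least $e^{-CM^2}$. Condition on such an $e_0$. We have $e_{i+1}=e_i+\lambda b_i(e_i)+\sigma\xi_{t+i+2}$, where
$$b_i(e)=-\kappa e-\nabla\ell(z_i+e,y_{t+i+1})+(\alpha z_i-z_{i+1})/\lambda.$$
By (5) and $\kappa r^2\le1$, we have $|b_i|\le CM/r$ on $B_{c_0r}$. Consider the event
$$E=\Big\{\max_{i<n}|e_i-e_0|\le c_0r/2,\quad|e_{n-1}-e_0|\le\sqrt\lambda/2\Big\}.$$
Its probability is unchanged if the $b_i$ are set to zero outside $B_{c_0r}$, and we do so.

Let $\mathbb P_0$ be the law of the walk with no drift. For $n>1$, split this walk into its endpoint and the independent bridge. The bridge stays in $B_{c_0r/4}$ with probability at least $c$, by Brownian scaling. The endpoint lies in $B_{c_0\sqrt\lambda/4}$ with probability at least $cn^{-d/2}$. Hence $\mathbb P_0(E)\ge c\lambda^{d/2}$, which is also true for $n=1$.

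The likelihood ratio $d\mathbb P_0/d\mathbb P$ has second moment at most $\exp(n\lambda\sup|b_i|^2/2)\le e^{CM^2}$. By the Cauchy–Schwarz inequality, $\mathbb P(E)\ge\mathbb P_0(E)^2e^{-CM^2}$. On $E$,
$$|X_{t+n}-z_n|\le|e_{n-1}|+5\lambda/r+C_0M\lambda/r\le\bar r.$$
This proves the claim.

*Step 2: recursion over scales.* Call a pair $(z,z')$ *$j$-admissible* if
$$|z'-\alpha^{n_j}z|\le4r_j,\qquad|z^w|,|z'^w|\le w_*-3r_j.$$
Let $\Phi_j$ be the least bound on the cost of passing between $j$-admissible pairs in $n_j$ steps. For $j=0$, apply Step 1 with $z_0=z+r_0o$ and $z_1=z'$, where $o$ comes from Lemma 4.3. This gives $\Phi_0\le\Psi$.

Let $j<J$, let $(z,z')$ be $(j+1)$-admissible, and put $n=n_{j+1}$. Define
$$s_i=\frac{1-\alpha^i}{1-\alpha^n},\qquad z_i=z+s_i(z'-z),\qquad0\le i\le n.$$
Then $z_{i+l}-\alpha^lz_i=s_l(z'-\alpha^nz)$. Since $n\lambda\kappa\le1$, we have $s_l\le2l/n$. As $A\ge8$, it follows that
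$$|z_{i+1}-\alpha z_i|\le\lambda/r_j,\qquad|z_{i+n_j}-\alpha^{n_j}z_i|\le r_j.\tag{6}$$

For $o\in O$, let $I_o$ be the set of $s\in[0,1]$ such that $\Gamma\le C_0M/r_j$ on $B_{c_0r_j}(z+s(z'-z)+r_jo)$. By Lemma 4.3 these sets cover $[0,1]$. They belong to one definable family, whose parameters are the base point, the direction, the radius and the threshold. Each therefore has at most $N$ components, with $N$ independent of $A,j,\lambda,z,z'$.

Call $0$, $1$ and the endpoints of these components *cut points*. For each open interval between consecutive cut points, choose one $o$ such that $I_o$ contains that interval.

Divide the $n$ steps into $A^2$ blocks of $n_j$ steps. The block starting at $i$ is *bad* if $[s_i,s_{i+n_j}]$ contains a cut point, and *good* otherwise. There are at most $N_1=4N|O|+4$ bad blocks, and they include the first and the last.

On each good block, including its endpoints, shift the path by $r_jo$, using the $o$ chosen for its interval. Adjacent good blocks receive the same shift. Leave all other block endpoints unshifted. By (6) and $\kappa r_j^2\le1$, each shifted good block satisfies (5). By (6) again, the resulting endpoints of each bad block form a $j$-admissible pair. Therefore
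$$\Phi_{j+1}\le A^2\Psi+N_1\Phi_j.$$

It follows that $\Phi_J\le A^2\Psi(N_1+1)^J$. Since $N_1$ does not depend on $A$, we can choose $A$ with $N_1+1\le A^{2\eta}$. Then
$$\Phi_J\le A^2\Psi(\kappa\lambda)^{-\eta}\le C_\eta\lambda^{-5\eta}.$$

*Step 3: following the weight decay.* For $x\in\mathcal G$, the pairs $(\alpha^{in_J}x,\alpha^{(i+1)n_J}x)$ are $J$-admissible, and $\alpha^{n_J}\le e^{-1/A^2}$. After $\lceil A^2\log(2/\lambda)\rceil$ such passages the reference point lies in $B_1$. For small $\lambda$ we have $\bar r\le1$, and the total cost is at most $\lambda^{-6\eta}$. $\square$

### 4.3. Comparison with the diffusion

Let $h(\theta)=\mathbb E[H(\theta,Y_0)]$, so that $h=\nabla U$ almost everywhere. Note that $\kappa|\theta|^2/2\le U(\theta)\le C(1+|\theta|^2)$.

**Lemma 4.5.** *The probability $\pi$ satisfies a Poincaré inequality.*

*Proof.* Let $f$ be bounded and $C^1$ with bounded gradient, and put $\mathcal E=\int(f^2+|\nabla f|^2)\,d\pi$. Integration by parts gives
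$$\int f^2\langle\nabla_wU,w\rangle\,d\pi=\int\big(d_1f^2+2f\langle\nabla_wf,w\rangle\big)\,d\pi.$$
With Assumption 2 and Young's inequality, this yields $\int|w|^2f^2\,d\pi\le C\mathcal E$.

The same argument applies in the variable $v$ with the weight $e^{-\kappa|v|^2/2}$. On $\{|w|\le u\}$ this weight is comparable to $e^{-U}$, so $\int_{|w|\le u}|v|^2f^2\,d\pi\le C_u\mathcal E$. Choosing first $u$ and then $r$ large, we obtain $\int_{|\theta|>r}f^2\,d\pi\le\mathcal E/2$.

After subtracting a constant, we may assume that $f$ has zero $\pi$-mean on $B_r$. The Poincaré inequality on that ball then gives $\int f^2\,d\pi\le C_r\int|\nabla f|^2\,d\pi+\mathcal E/2$. Rearranging proves the lemma. $\square$

For locally Lipschitz $U$, equation (1) with drift $-h$ is unique in law. Its solution is the $\pi$-symmetric diffusion with Dirichlet form $\int|\nabla f|^2\,d\pi$, and it does not explode because $\pi$ is finite; see [7, Sections 1.6 and 6.3]. Let $P_s$ be its semigroup. By Lemma 4.5, every measure $\nu\le M\pi$ satisfies
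$$\nu P_s\le M\pi,\qquad\|\nu P_s-\nu(\mathbb R^d)\pi\|_{TV}\le Me^{-cs}.\tag{7}$$

Put $R=\lambda^{-\delta}$ and $q=\lceil\lambda^{-1/2}\rceil$. Call the data *balanced* on a time interval if, on each subinterval of length between $q$ and $2q$, the frequency of every $y\in\mathscr Y$ is within $q^{-a}$ of $\mathbb P(Y_0=y)$.

**Lemma 4.6.** *For every sufficiently small $\delta>0$, the following holds for small $\lambda$. Let $t\ge1$ and $R^4\le n\lambda\le5R^4$, and let the data be balanced on $[t,t+n)$. If $E\subset\{|\theta_t|\le R\}$ is determined by $\xi_1,\dots,\xi_t$, then*
$$\mathbb P(E,\ |\theta_{t+n}|>R)\le e^{-R},\qquad\sup_S\big|\mathbb P(E,\ \theta_{t+n}\in S)-\mathbb P(E)\pi(S)\big|\le2\lambda^{a/4}.$$

*Proof.* We work with the measure $\mathbb P(\cdot\cap E)$, still denoted by $\mathbb P$, and relabel time $t$ as $0$. The initial point has density at most $C\lambda^{-d/2}$, because it results from a Gaussian step. It lies in $B_R$, so its law $\nu$ satisfies $\nu\le e^{R^3}\pi$.

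Write $u\preceq u'$ if $u\le CR^Cu'$ with $C$ independent of $\lambda$ and $\delta$. Let $\Lambda\ge1$ bound $|H|$ on $B_{R^2+1}\times\mathscr Y$. By polynomial growth we may take $\Lambda\preceq1$. Put $\tau=n\lambda$ and $\rho=\lambda^{1/5}$.

*Step 1: an interpolation.* Realize $\sigma\xi_{k+1}$ as $\sqrt2(W_{(k+1)\lambda}-W_{k\lambda})$. Divide $[0,n)$ into blocks $[t_j,t_{j+1})$ of lengths between $q$ and $2q$. Their number is $\preceq\lambda^{-1/2}$. Let $\bar H_j$ be the average of $H(\theta_{t_j},y_k)$ over the indices $k$ of the $j$th block.

Set $Z_0=\theta_0$. For $s\in[\lambda t_j,\lambda t_{j+1})$ and $k=\lfloor s/\lambda\rfloor$, define
$$dZ_s=-\big[H(\theta_k,y_k)-H(\theta_{t_j},y_k)+\bar H_j\big]\,ds+\sqrt2\,dW_s.$$
This process is adapted, since the data are fixed. The last two drift terms cancel over a full block, so $Z_{\lambda t_j}=\theta_{t_j}$ for every $j$. Write the drift as $-h(Z_s)+u_s$.

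Let $T_1$ be the first time $\lambda t_j$ at which $|\theta_{t_j}|>R^2$. Let $T_2$ be the first time at which $W$ is at distance $\rho/2$ from its value at the start of the current block. A union bound gives $\mathbb P(T_2\le\tau)\preceq\lambda^{-1/2}\exp(-c\lambda^{-1/10})$.

For small $\delta$ we have $\Lambda q\lambda=o(\rho)$. By induction on $k$, both $\theta_k$ and $Z_s$ stay within $\rho$ of the current $\theta_{t_j}$ before $T_1\wedge T_2$. Define
$$\omega(x)=\mathbf 1_{B_{R^2}}(x)\max_{y\in\mathscr Y}\sup_{|x'-x|\le\rho}|H(x',y)-H(x,y)|.$$
Then $\omega\le2\Lambda$. Since the data are balanced,
$$|u_s|\le2\omega(\theta_{t_j})+|\mathscr Y|\Lambda q^{-a},\qquad s<T_1\wedge T_2.\tag{8}$$

*Step 2: the error $u$ is small.* Put $\zeta_j=\omega(\theta_{t_j})^2\mathbf 1_{\{\lambda t_j<T_1\wedge T_2\}}$ and $l=\lceil\lambda^{-3/10}\rceil$. Any $l$ consecutive blocks last a time $s$ comparable to $\rho$.

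Restart the chain at $\theta_{t_j}$ with $H$ replaced by $H\mathbf 1_{B_{R^2+1}}$. The restarted chain agrees with the original one until $T_1\wedge T_2$. By Pinsker's inequality, its law after $l$ blocks is within $\Lambda\sqrt s$ in total variation of the Gaussian law with mean $\theta_{t_j}$ and covariance $2sI$.

Apply Lemma 4.1(b) to the functions $\frac12\big(1\pm\Lambda^{-1}H_i(\cdot,y)\mathbf 1_{B_{R^2+1}}\big)$, where $H_i$ are the coordinates of $H$. It shows that $\omega$ has mean at most $C\Lambda\rho/\sqrt s$ under this Gaussian law. Writing $\mathcal F_j$ for the past at time $\lambda t_j$, we obtain
$$\mathbb E[\zeta_{j+l}\mid\mathcal F_j]\le C\Lambda^3\sqrt\rho\preceq\lambda^{1/10}.$$

Along each residue class modulo $l$, the variables $\zeta_{j+l}-\mathbb E[\zeta_{j+l}\mid\mathcal F_j]$ are martingale differences bounded by $4\Lambda^2$. Each class has $\preceq\lambda^{-1/5}$ terms. By Azuma's inequality, their sum exceeds $\Lambda^2\lambda^{-3/20}$ with probability at most $\exp(-\lambda^{-1/10}/(CR^C))$. If this happens in no class, then
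$$\sum_j\zeta_j\preceq l\lambda^{-3/20}+\lambda^{-1/2+1/10}\preceq\lambda^{-9/20}.$$
Each block lasts at most $4\sqrt\lambda$, so (8) then gives
$$\int_0^{T_1\wedge T_2\wedge\tau}|u_s|^2\,ds\preceq\lambda^{1/20}+\lambda^a.$$

Let $T_3$ be the first time at which $\int_0^s|u|^2$ reaches $\lambda^{a/2}$. We have shown that, for small $\delta$, the event
$$\mathcal N=\{T_2\le\tau\}\cup\{T_3\le T_1\wedge T_2\wedge\tau\}$$
has probability at most $\exp(-\lambda^{-1/20})$.

*Step 3: change of measure.* Let $T=T_1\wedge T_2\wedge T_3\wedge\tau$. Let $L$ equal $Z$ up to $T$ and solve (1) afterwards. Define $\tilde{\mathbb P}$ by
$$\frac{d\tilde{\mathbb P}}{d\mathbb P}=\exp\Big(-\frac1{\sqrt2}\int_0^T\langle u_s,dW_s\rangle-\frac14\int_0^T|u_s|^2\,ds\Big).$$
Under $\tilde{\mathbb P}$, the process $L$ solves (1) with initial measure $\nu$. Moreover,
$$\tilde{\mathbb E}\big[(d\mathbb P/d\tilde{\mathbb P})^2\big]\le\nu(\mathbb R^d)\exp(\lambda^{a/2}/2).$$
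By the Cauchy–Schwarz inequality, every event $S$ satisfies
$$\mathbb P(S)\le2\tilde{\mathbb P}(S)^{1/2},\qquad|\mathbb P(S)-\tilde{\mathbb P}(S)|\le\lambda^{a/4}.\tag{9}$$

Let $S_1=\{\max_j|L_{\lambda t_j}|>R^2\}$. Outside $\mathcal N\cup S_1$ we have $\theta_n=L_\tau$. By (7), $\tau\ge R^4$ and the Gaussian tails of $\pi$,
$$\tilde{\mathbb P}(S_1)\le e^{-R^3},\qquad\|\nu P_\tau-\nu(\mathbb R^d)\pi\|_{TV}\le e^{-R^3},\qquad\tilde{\mathbb P}(|L_\tau|>R)\le e^{-cR^2}.$$
Together with (9) and the bound on $\mathbb P(\mathcal N)$, these prove both assertions when $\delta<1/20$. $\square$

### 4.4. Consistency

*Proof of Theorem 2.2.* Choose $\delta<\min\{\varepsilon/4,a/2\}$ small enough for Lemma 4.6, and put $\eta=\delta/7$.

Iterating (3) and (4) gives, uniformly in $t$ and in the data sequence,
$$\mathbb E|X_t^w|^2\le C,\qquad\mathbb E|X_t^v|\le C\lambda^{-1/2}.$$
Hence $\mathbb P(X_t\notin\mathcal G)\le\beta:=C\lambda^{2\eta}$. Set $\varpi=\frac12\exp(-\lambda^{-6\eta})$ and $\bar n=\lceil2R^4/\lambda\rceil$. A *window* is an interval $[t,t+n)$ with $t\ge1$ and $\bar n\le n\le2\bar n$.

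Fix data that are balanced on a window, and let $p(t)=\mathbb P(|\theta_t|>R)$. Consider the disjoint events
$$E_1=\{|\theta_t|\le R\},\qquad E_2=\{|\theta_t|>R,\ |\theta_{t+n_*+1}|\le R\}.$$
Lemma 4.4, followed by one Gaussian step, gives $\mathbb P(E_2)\ge\varpi(p(t)-\beta)$. Apply Lemma 4.6 to $E_1$ from time $t$ and to $E_2$ from time $t+n_*+1$. The second application is allowed because $n-n_*-1\ge R^4/\lambda$. We get
$$p(t+n)\le(1-\varpi)p(t)+\varpi\beta+2e^{-R}.$$

By Assumption 4, the data fail to be balanced on a given window with probability at most $n(q+1)e^{-q^a}\le e^{-R}$. Let $\bar p$ be the average of $p$ over the data. Then, for every window,
$$\bar p(t+n)\le(1-\varpi)\bar p(t)+\varpi\beta+3e^{-R}.$$
For small $\lambda$ we have $\bar p(1)\le\beta$. We also have $3e^{-R}/\varpi\le\beta$, because $6\eta<\delta$. By induction, $\bar p\le2\beta$ at the endpoints of any sequence of consecutive windows starting at time $1$.

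If $t\ge\lambda^{-1-\varepsilon}$, then $[1,t)$ can be partitioned into windows. Apply the second assertion of Lemma 4.6 to $E_1$ on the last window and average over the data:
$$\|\mathscr L(\theta_t)-\pi\|_{TV}\le2\beta+2\lambda^{a/4}+e^{-R}.$$
This proves the claim for any $c<\min\{2\eta,a/4\}$. The statement about $\mu_\lambda$ follows from Theorem 2.1. $\square$

## 5. Examples

### 5.1. Networks with bounded output

Let $Y_t=(Z_t,\mathsf L_t)$ consist of features and labels, and let $\phi(\theta,z)$ be any definable network with bounded output. Its depth and hidden layers are arbitrary, and weights may be shared. For
$$\ell(\theta,(z,l))=|\phi(\theta,z)-l|^2,$$
Assumption 1 holds with $d_1=0$ and $K(z,l)=C(1+|l|^2)$. Theorem 2.1 applies for every $\lambda<2/\kappa$ as soon as $\mathbb E\log(1+|\mathsf L_0|)<\infty$. Nothing is required of the features beyond stationarity of $Y$.

This includes the multilayer networks of [15, Section 5.2] with sigmoid or $\tanh$ activations, now with plain weight decay and without taming. It also applies to softmax outputs with the Brier loss. Cross-entropy with bounded logits is covered in the same way.

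### 5.2. Transformers with cross-entropy loss

Let $\phi(v,z)$ be a bounded definable feature map. The output of a transformer's final normalization, before the gain and bias are applied, is such a map. The body $v$ contains the input embeddings and all attention and feed-forward weights.

The head is $w=(\mathsf W,g,b)$. With $k$ classes, the logits and the loss are
$$u=\mathsf W(g\odot\phi(v,z)+b),\qquad\ell=\log\sum_{i=1}^ke^{u_i}-u_l.$$
Since $|u|\le C|w|^2$, Assumption 1 holds with constant $K$. Since $|\nabla_u\ell|\le\sqrt2$, we have $|\nabla_w\ell|\le C|w|$. The logits are homogeneous of degree two in $w$, and $\ell$ is convex in $u$. Therefore
$$\langle\nabla_w\ell,w\rangle=2\langle\nabla_u\ell,u\rangle\ge2(\ell-\log k)\ge-2\log k.$$
Assumption 2 follows with $\Delta=\kappa$. The same bounds hold after averaging over token positions and minibatches, so Theorem 2.1 applies for small $\lambda$ and every $\kappa>0$.

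Affine maps, products, ReLU, GELU, softmax and normalization with a positive stabilizing constant are locally Lipschitz with polynomially growing constants. This property is preserved under composition. Theorem 2.2 therefore applies to such transformers on finite data sets.

The argument needs the head to be separate from the body. It does not cover tied input and output embeddings with unbounded logits.

### 5.3. The role of the hypotheses

In the following examples the loss does not depend on the data, and the noise, when present, is Gaussian.

*Definability cannot be replaced by smoothness.* Let $d=1$, $\lambda<2/\kappa$ and $\ell(\theta)=1+\sin\theta^3$, so that $F(\theta)=\alpha\theta-3\lambda\theta^2\cos\theta^3$. For large $|x|$, the set $\{|\cos\theta^3|<|x|^{-1/2}\}$ occupies at most $C|x|^{-1/2}$ of each unit interval outside $(-1,1)$. Thus, with probability at least $1-C|x|^{-1/2}$,
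$$|F(x+\sigma\xi_1)|\ge\tfrac34\lambda|x|^{3/2}-\tfrac32|x|\ge2|x|.$$
The failure probabilities are summable along a doubling sequence, and $|X_1|$ has unbounded support. Hence $|\theta_t|\to\infty$ with positive probability.

*The bound on the loss and the step size restriction are needed.* For $\ell(\theta)=\theta^4$ the chain is transient [16]. For $\ell=0$ there is no limiting law when $\lambda\ge2/\kappa$.

*The noise is needed.* Take $d=2$, $\lambda=\kappa=1$ and
$$\ell(\theta)=2+\tanh(\theta_1^2\theta_2)+\tanh(\theta_1\theta_2^2).$$
Then $F(s,0)=(0,-s^2)$ and $F(0,s)=(-s^2,0)$. Gradient descent started at $(2,0)$ therefore diverges at a doubly exponential rate. By Theorem 2.1, the same iteration with injected noise converges in total variation at a geometric rate.
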